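\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\rng}[1]{\mathcal{C}(#1)}
\newcommand{\nullsp}[1]{\mathcal{N}(#1)}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Reversed Products of Pseudoinverses,\\ the Riccati Equation and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

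\begin{document}
\maketitle

\begin{abstract}
We determine all pairs $(W,X)$ of real or complex $n\times n$ matrices for which $W=A_1\cdots A_k$ and $X=A_k^+\cdots A_1^+$ with some $n\times n$ matrices $A_j$. They are the pairs with $X=W^{-1}$, and those in which the null space of neither matrix is contained in the column space of the other. We find the least number of factors up to an absolute additive constant. It is expressed by five ranks and involves logarithms to the base $(1+\sqrt5)/2$. For $n\ge 11$ its largest finite value is $2n$. For every solution $X$ of the Riccati equation $XWW^*WX=W^*$ we find the least number of factors exactly. The case of two factors is the theorem of K\k{e}dzierski that this equation is equivalent to the reverse order law.
\end{abstract}

\section{Introduction}
K\k{e}dzierski proved in~\cite{Riccati} that for $W=AB$ the matrix $X=B^+A^+$ satisfies the Riccati equation
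\begin{equation}\label{eq:riccati}
XWW^*WX=W^*
\end{equation}
if and only if $X=W^+$. He also found all solutions of~(\ref{eq:riccati}). There are many of them, and two factors reach only one. Three factors reach more, as
\[A=C=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1&2\\1&1\end{bmatrix}\quad\text{give}\quad C^+B^+A^+=-(ABC)^+,\]
and $-W^+$ solves~(\ref{eq:riccati}). This suggests turning the reverse order law around. Given $W$, which solutions $X$, and which matrices $X$ at all, are reversed products of the pseudoinverses of factors of $W$? How many factors does it take?

For $W,X\in\bK^{n\times n}$ let the \emph{length} $\ell(W,X)$ be the least $k\ge1$ such that
\begin{equation}\label{eq:fact}
W=A_1\cdots A_k,\qquad X=A_k^+\cdots A_1^+\qquad\text{for some }A_1,\ldots,A_k\in\bK^{n\times n},
\end{equation}
with $\ell(W,X)=\infty$ if there is none. The size of the factors has to be limited, since otherwise three always suffice (Example~\ref{ex:large}). Put
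\[d=n-\max(\rank W,\rank X),\qquad y=|\rank W-\rank X|,\]
\[a=n-\rank W-\rank X+\rank(XW),\qquad b=n-\rank W-\rank X+\rank(WX).\]
We show in Theorem~\ref{thm:main} that the length is finite if and only if $X=W^{-1}$ or $a,b\ge1$. In the latter case
\[\Lambda-3<\ell(W,X)<\Lambda+10,\quad\text{where}\quad \Lambda=\frac{\rank(I-WX)+y}{d}+\log_\varphi\frac da+\log_\varphi\frac db\]
and $\varphi=(1+\sqrt5)/2$. The golden ratio appears because the nullities of the factors can grow, from either end of the product, no faster than the Fibonacci numbers. No formula in these five ranks is exact (Example~\ref{ex:noexact}), and we do not claim that the constants $3$ and $10$ are optimal. For $n\ge11$ the largest finite length is $2n$ (Corollary~\ref{cor:max}).

For solutions of~(\ref{eq:riccati}) the answer is exact (Theorem~\ref{thm:riccati}). Let $X\ne W^+$ be a solution, let $q$ be the multiplicity of the eigenvalue $-1$ of $WX$, and let $\tau=\max(y,1)$. Then, for $k\ge2$, we have $\ell(W,X)\le k$ if and only if
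\[y\le\left\lfloor\frac{k-1}2\right\rfloor d,\qquad q+2y\le(k-1)d,\qquad q+\tau-\left\lfloor\frac{\tau}{\lfloor k/2\rfloor}\right\rfloor\le(k-2)d.\]
These inequalities never hold for $k=2$, which is the theorem from~\cite{Riccati}. A version for rectangular $W$ is given in Remark~\ref{rem:rect}.

Conditions on given factors under which $X=W^+$ are due to Greville~\cite{Greville} for two factors, to Hartwig~\cite{Hartwig} for three, and to Tian~\cite{Tian} for any number; see also~\cite{Char,KS}. We know of no earlier description of the pairs~(\ref{eq:fact}). The closest results concern a single product. Erdos~\cite{Erdos} showed that every singular matrix is a product of idempotents, and Ballantine~\cite{Ballantine} that $k$ idempotents suffice for $T$ if and only if $\rank(I-T)\le k\dim\nullsp T$. Kuo and Wu~\cite{KuoWu} showed that a complex contraction $T$ is a product of $k$ partial isometries if and only if $\rank(I-T^*T)\le k\dim\nullsp T$. This is the case of~(\ref{eq:fact}) in which $A_j^+=A_j^*$ for all $j$. The term $\rank(I-WX)/d$ of $\Lambda$ comes from the same rank count as in those two criteria, while the remaining terms have no counterpart there. Splitting off factors with prescribed eigenvalues, as in Lemmas~\ref{lem:planes} and~\ref{lem:peel}, is in the spirit of Sourour~\cite{Sourour}.

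\section{Notation}
Throughout, $\bK=\mathbb R$ or $\bK=\mathbb C$, and $n$ is fixed. We write $A^*$, $A^+$, $\rng A$ and $\nullsp A$ for the conjugate transpose, the Moore--Penrose pseudoinverse, the column space and the null space of $A$, and $\nul A=\dim\nullsp A$. For a square matrix $T$ let $\Fix T=\nullsp{I-T}$ and $\res T=\rank(I-T)$. A \emph{damping} is a matrix diagonalizable over $\bK$ with all eigenvalues in $(0,1]$. Matrices with no rows or no columns are allowed. The Fibonacci numbers are $F_1=F_2=1$, $F_{j+1}=F_j+F_{j-1}$.

A \emph{pair} of size $m\times p$ is $(W,X)$ with $W\in\bK^{m\times p}$ and $X\in\bK^{p\times m}$. Pairs of compatible sizes are multiplied by the rule
\[(W,X)(W',X')=(WW',X'X),\]
so~(\ref{eq:fact}) says that $(W,X)$ is the product of the pairs $(A_j,A_j^+)$. Two pairs are \emph{equivalent} if they differ by multiplication, on the left and on the right, by pairs of the form $(G,G^{-1})$. This is contragredient equivalence, cf.~\cite{HornMerino}.

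For any pair of size $m\times p$ with $m,p\le n$ we define $d,y,a,b$ by the formulas of the Introduction, and we put $\rho=n-\dim\Fix(WX)$. For size $n\times n$ this is $\rank(I-WX)$. Note that $a,b\le d$ and
\begin{equation}\label{eq:b}
b=n-p+\nul W-\dim\big(\nullsp W\cap\rng X\big).
\end{equation}
Each of the operations $(W,X)\mapsto(X,W)$ and $(W,X)\mapsto(W^*,X^*)$ reverses products, preserves $d,y,\rho$ and the length, and exchanges $a$ with $b$. In particular, for size $n\times n$,
\[b\ge1\Longleftrightarrow\nullsp W\not\subset\rng X,\qquad a\ge1\Longleftrightarrow\nullsp X\not\subset\rng W.\]

\section{Preliminaries}
The first two lemmas are well known; for the first equality below cf.~\cite[Lemma~3.4]{Riccati}.

\begin{lemma}\label{lem:two}
For any $A,B\in\bK^{n\times n}$
\[\rank(AB)=\rank(B^+A^+)=\rank(ABB^+A^+),\]
and $ABB^+A^+$ has no negative eigenvalue.
\end{lemma}
\begin{proof}
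Let $P=A^+A$ and $Q=BB^+$. The three ranks are those of $PQ$, $QP=(PQ)^*$ and $PQP=(QP)^*(QP)$. The nonzero eigenvalues of $AQA^+$ are those of the positive semidefinite matrix $PQP$.
\end{proof}

\begin{lemma}\label{lem:res}
If $\res R\le t_1+\ldots+t_h$ with integers $t_j\ge0$, then $R=R_1\cdots R_h$ with $\res R_j\le t_j$.
\end{lemma}
\begin{proof}
Since $\res(RR')\le\res R+\res R'$, it is enough to write $R$ as a product of $\res R$ matrices $S$ with $\res S\le1$. We use induction. If $Rz=0$ with $z\ne0$, take a row vector $f$ vanishing on $\Fix R$ with $fz=1$. Then $R=(R+zf)(I-zf)$, and $R+zf$ fixes both $\Fix R$ and $z$. If $R\neq I$ is invertible, take $z\notin\Fix R$. Then $Rz\notin\Fix R$, so there is $f$ vanishing on $\Fix R$ with $fz=1$ and $fRz\ne0$. The matrix $S=I+(Rz-z)f$ is invertible, and $S^{-1}R$ fixes both $\Fix R$ and $z$.
\end{proof}

\begin{lemma}\label{lem:planes}
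Let $z_1,\ldots,z_\gamma,z_1',\ldots,z_\gamma'$ be linearly independent modulo a subspace $\cF$. Then there exists a damping $H$ such that $Hz_i=z_i'$ for all $i$, $\cF\subset\Fix H$, $\res H=\gamma$ and $\det H=2^{-\gamma}$.
\end{lemma}
\begin{proof}
Put $Hz_i=z_i'$ and $Hz_i'=\frac32z_i'-\frac12z_i$. On the plane $\spn(z_i,z_i')$ this map has eigenvalues $1$ and $\frac12$. Let $H$ be the identity on a complement of the sum of these planes which contains $\cF$.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $T$ be a square matrix and let $0\le\gamma\le\min(\nul T,\ \res T-\nul T)$. Then $T=T'H$, where $H$ is a damping with $\res H=\gamma$, and $\nul T'=\nul T$, $\res T'\le\res T-\gamma$.
\end{lemma}
\begin{proof}
The subspace $\cF=\Fix T$ has codimension $\res T-\nul T$ in $\rng T$. Choose $\cF\subset\mathcal B\subset\rng T$ with $\dim\mathcal B=\dim\cF+\gamma$, and let $\mathcal P$ be the preimage of $\mathcal B$ under $T$. Then $\dim\mathcal P=\dim\mathcal B+\nul T$. The subspaces $\nullsp T\oplus\cF$ and $\mathcal P\cap\mathcal B$ both have codimension at least $\gamma$ in $\mathcal P$. Hence some $\gamma$-dimensional subspace $\mathcal Z\subset\mathcal P$ meets both of them trivially. As $\nullsp T\oplus\cF$ is the preimage of $\cF$, we get $T\mathcal Z\oplus\cF=\mathcal B$, and so the sum $\mathcal Z\oplus T\mathcal Z\oplus\cF$ is direct. Lemma~\ref{lem:planes} gives a damping $H$ with $\res H=\gamma$ which agrees with $T$ on $\mathcal Z\oplus\cF$. For $T'=TH^{-1}$ we have $\res T'=\rank(T-H)\le\res T-\gamma$.
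\end{proof}

\section{Necessary Conditions}
In this section a factorization~(\ref{eq:fact}) is given. Put $A_0=A_{k+1}=I$ and
\[\nu_j=\nul A_j,\qquad\mu_j=\nul(A_jA_{j+1}),\qquad W_j=A_0\cdots A_j,\qquad X_j=A_j^+\cdots A_0^+.\]
By Lemma~\ref{lem:two}, neither $W$ nor $X$ has rank greater than $n-\mu_j$. Therefore
\begin{equation}\label{eq:mu}
\max(\nu_j,\nu_{j+1})\le\mu_j\le d\qquad\text{for }0\le j\le k.
\end{equation}
Moreover, $W_{j-1}X_{j-1}-W_jX_j=W_{j-1}(I-A_jA_j^+)X_{j-1}$, so
\begin{equation}\label{eq:step}
\rank(W_{j-1}X_{j-1}-W_jX_j)\le\nu_j.
\end{equation}

\begin{lemma}\label{lem:linear}
The following inequalities hold.
\begin{enumerate}[i)]
\item $d+y\le\lceil k/2\rceil d$,
\item $d+y\le\sum_{j=0}^k\mu_j-\sum_{j=1}^k\nu_j$,
\item $\rho+y+d\le\sum_{j=0}^k\mu_j$,
\item $\nul(I+WX)\le\sum_{i=1}^k\nu_i-\nu_j-\nu_{j+1}$ for every $j=1,\ldots,k-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
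By symmetry assume that $\nul W=d+y$. Grouping the factors in twos and using~(\ref{eq:mu}) gives i). The Frobenius rank inequality for $W_{j-1}A_jA_{j+1}$ reads
\[\nul W_{j+1}\le\nul W_j+\mu_j-\nu_j\qquad\text{for }1\le j\le k.\]
Since $\nul W_1=\mu_0$ and $W_{k+1}=W$, this gives ii). Summing~(\ref{eq:step}) gives $\rho\le\sum\nu_j$, and adding ii) gives iii).

For iv), note that $\nul(I+WX)=\nul(I+XW)$. By~(\ref{eq:step}), deleting the last factor changes this number by at most the nullity of that factor. By symmetry the same holds for the first factor. When only $A_j$ and $A_{j+1}$ are left, the number is $0$ by Lemma~\ref{lem:two}.
\end{proof}

\begin{lemma}\label{lem:fib}
For $0\le j\le k$ we have $\mu_j\le F_{j+1}a$ and $\mu_j\le F_{k+1-j}b$. Consequently,
\begin{equation}\label{eq:fib}
\rho+y+d\le\sum_{j=0}^k\min\big(F_{j+1}a,\ F_{k+1-j}b,\ d\big).
\end{equation}
\end{lemma}
\begin{proof}
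Let $b_j$ be the number $b$ of the pair $(W_j,X_j)$, so that $b_k=b_{k+1}=b$. By~(\ref{eq:b}), $b_j$ is the rank of the natural map $\nullsp{W_j}\to\bK^n/\rng{X_j}$. Since
\[\nullsp{W_{j+1}}\supset\nullsp{A_jA_{j+1}},\qquad\rng{X_{j+1}}\subset\rng{A_{j+1}^+A_j^+},\]
$b_{j+1}$ is at least the number $b$ of the pair $(A_jA_{j+1},A_{j+1}^+A_j^+)$. By Lemma~\ref{lem:two} that number is $\mu_j$. Thus
\[\mu_j\le b_{j+1}.\]
On the other hand, $\rank W_{j-1}\ge\rank W_j$ and $\rank X_{j-1}\ge\rank X_j$. The definition of $b$, together with~(\ref{eq:step}) and~(\ref{eq:mu}), gives
\[b_{j-1}\le b_j+\nu_j\le b_j+\mu_j\le b_j+b_{j+1}\qquad\text{for }1\le j\le k.\]
By downward induction $\mu_j\le b_{j+1}\le F_{k+1-j}b$. The bound with $a$ follows by passing to $(W^*,X^*)$, and~(\ref{eq:fib}) follows from Lemma~\ref{lem:linear}~iii) and~(\ref{eq:mu}).
\end{proof}

\section{Links}
Factorizations will be built from the junctions between consecutive factors, rather than from the factors themselves.

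\begin{definition}
A \emph{link} is a pair equivalent to $(V^*U,U^*V)$, where $U$ and $V$ are matrices with $n$ rows and orthonormal columns.
\end{definition}

The conjugate transpose of a link is a link. A pair equivalent to a product of $c\ge1$ links is again a product of $c$ links.

\begin{lemma}\label{lem:links}
Let $(w,x)$ be a product of $k-1\ge1$ links, and let $U,V$ be matrices of compatible sizes with $n$ rows and orthonormal columns. Then $\ell(UwV^*,VxU^*)\le k$.
\end{lemma}
\begin{proof}
There are invertible matrices $S_j$, and matrices $U_j,V_j$ with $n$ rows and orthonormal columns, such that
\[w=S_1(V_1^*U_2)S_2\cdots(V_{k-1}^*U_k)S_k,\qquad x=S_k^{-1}(U_k^*V_{k-1})\cdots S_2^{-1}(U_2^*V_1)S_1^{-1}.\]
Put $U_1=U$, $V_k=V$ and $A_j=U_jS_jV_j^*$. Then $A_j^+=V_jS_j^{-1}U_j^*$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $H\in\bK^{s\times s}$ be a damping and let $s+\res H+t+t'\le n$. Then $(H\oplus0_{t\times t'},\ I_s\oplus0_{t'\times t})$ is a link.
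\end{lemma}
\begin{proof}
Let $c_1^2,\ldots,c_s^2$ be the eigenvalues of $H$, with $c_i>0$, and let $C=\diag(c_1,\ldots,c_s)$. The pair is equivalent to $(C\oplus0,C\oplus0)$. Choose an orthonormal system in $\bK^n$ consisting of $e_1,\ldots,e_s$, one vector $f_i$ for each $c_i<1$, and $t+t'$ further vectors. Put $f_i=0$ when $c_i=1$. Let the columns of $V$ be the $e_i$ and $t$ of the further vectors. Let the columns of $U$ be the vectors $c_ie_i+\sqrt{1-c_i^2}f_i$ and the other $t'$ further vectors. Then $V^*U=C\oplus0_{t\times t'}$.
\end{proof}

The next lemma lets us assemble a matrix from dampings and an arbitrary perturbation of small rank. Each unit of rank of the perturbation takes up room in two links.

\begin{lemma}\label{lem:assemble}
Let $T\in\bK^{s\times s}$, where $s=n-d$, and let $k\ge3$. Let $t_1,\ldots,t_k\ge0$ be integers such that $t_1=t_k=0$ and
\[\gamma_j=d-t_j-t_{j+1}\ge0\qquad\text{for }j=1,\ldots,k-1.\]
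Assume that there are dampings $H_1,\ldots,H_{k-1}$ with $\res H_j\le\gamma_j$ whose product $M$, taken in some order, satisfies $\rank(T-M)\le\sum t_j$. Then $(T,I_s)$ is a product of $k-1$ links.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:res}, $T=R_2\cdots R_{k-1}M$ with $\res R_j\le t_j$. The identity $KH=H(H^{-1}KH)$ moves a damping to the left past any factor, replacing that factor by a similar one. Moving $H_1,H_2,\ldots$ in turn, we may assume that
\[T=H_1R_2H_2\cdots R_{k-1}H_{k-1}.\]
Write $R_j=I+B_jC_j$ with $B_j\in\bK^{s\times t_j}$ and $C_j\in\bK^{t_j\times s}$, and put
\[G_j=\begin{bmatrix}R_j&B_j\\C_j&I\end{bmatrix},\qquad\text{so that}\qquad G_j^{-1}=\begin{bmatrix}I&-B_j\\-C_j&I+C_jB_j\end{bmatrix}.\]
By Lemma~\ref{lem:basic}, $L_j=(H_j\oplus0_{t_j\times t_{j+1}},\ I_s\oplus0_{t_{j+1}\times t_j})$ is a link. Only the upper left blocks of $G_j^{\pm1}$ contribute to the product
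\[L_1(G_2,G_2^{-1})L_2\cdots(G_{k-1},G_{k-1}^{-1})L_{k-1},\]
which is therefore equal to $(T,I_s)$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $d\ge1$, $s=n-d$ and $T\in\bK^{s\times s}$. Put $y=\nul T$ and $r=\res T$. Then $(T,I_s)$ is a product of $c$ links, where
\[c=\begin{cases}\max\big(2\lceil y/d\rceil,\ \lceil(r+y)/d\rceil\big)&\text{if }y\ge d,\\ \lceil r/d\rceil+3&\text{if }y<d.\end{cases}\]
In particular $c<(r+y)/d+4$, and $c\le r+\max(y,3)$ when $d=1$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:assemble} with $k=c+1$. The numbers $t_j$ not mentioned are zero.

Let $y\ge d$. Choose $t_2,t_4,\ldots,t_{2\lfloor c/2\rfloor}\le d$ with sum $y$. Then $0\le\gamma_j\le d\le y$ and $\sum\gamma_j=cd-2y\ge r-y$. Repeated use of Lemma~\ref{lem:peel} gives $T=T'M$, where $M$ is a product of dampings $H_j$ with $\res H_j\le\gamma_j$, and $\res T'=y$. Hence $\rank(T-M)=y$, as required.

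Let $y<d$. If $r\le d$, take $t_2=d$ and $M=I$. If $r>d$, the subspace $\Fix T\oplus\nullsp T$ has codimension $r-y>d-y$. Let $\Pi$ be a projection onto a subspace of codimension $d-y$ containing it, and let $T_1=T\Pi$. Then
\[\nul T_1=d,\qquad\res T_1\le r,\qquad\rank(T-T_1)\le d.\]
Repeated use of Lemma~\ref{lem:peel} gives a product $M$ of $\lceil r/d\rceil-1=c-4$ dampings $H$ with $\res H\le d$, such that $\rank(T_1-M)=d$. Thus $\rank(T-M)\le2d$. Take $t_2=t_4=d$, so that $\gamma_j=d$ for $5\le j\le c$.

The last claims follow from $r\ge y$.
\end{proof}

The following lemma shows that the Fibonacci growth allowed by Lemma~\ref{lem:fib} can be realized.

\begin{lemma}\label{lem:grow}
Let $(w,x)$ be a pair of size $m\times p$, where $m,p\le n$, with numbers $d,a,b,\rho$. Then $(w,x)=(w',x')L$, where $L$ is a link and $(w',x')$ is a pair of size $m\times(n-b)$ such that
\[\rank w'=\rank w,\quad\rank x'=\rank x,\quad a'=a,\quad\rho'\le\rho,\quad b'=\min(b+n-p,\ d).\]
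\end{lemma}
\begin{proof}
By~(\ref{eq:b}), a complement $\mathcal Z$ of $\nullsp w\cap\rng x$ in $\nullsp w$ has dimension $\sigma=b-(n-p)$. Choose a complement of $\mathcal Z$ in $\bK^p$ containing $\rng x$; it has dimension $n-b$. After a change of basis in $\bK^p$, which is absorbed by $L$,
\[w=\begin{bmatrix}w_0&0\end{bmatrix},\qquad x=\begin{bmatrix}x_0\\0\end{bmatrix},\qquad\nullsp{w_0}\subset\rng{x_0}\subset\bK^{n-b}.\]
Let $\gamma=\min(n-p,\ d-b)$. Both the dimension of $\nullsp{w_0}$ and the codimension of $\rng{x_0}$ are at least $d-b$. So we can choose independent vectors $z_1,\ldots,z_\gamma\in\nullsp{w_0}$, and vectors $z'_1,\ldots,z'_\gamma\in\bK^{n-b}$ independent modulo $\rng{x_0}$. The subspace $x_0\Fix(wx)$ meets $\nullsp{w_0}$ trivially. It is therefore contained in a complement $\cF$ of $\spn(z_1,\ldots,z_\gamma)$ in $\rng{x_0}$. Take $H$ from Lemma~\ref{lem:planes} and put
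\[w'=w_0H^{-1},\qquad x'=x_0,\qquad L=(H\oplus0_{0\times\sigma},\ I\oplus0_{\sigma\times0}).\]
Then $(w,x)=(w',x')L$. By Lemma~\ref{lem:basic}, $L$ is a link, because $(n-b)+\gamma+\sigma=p+\gamma\le n$.

We have $\rng{w'}=\rng w$ and $\nullsp{x'}=\nullsp x$, so the ranks and $a$ do not change. Since $H$ fixes $x_0\Fix(wx)$, we get $\Fix(wx)\subset\Fix(w'x')$, that is, $\rho'\le\rho$. Finally, $\nullsp{w'}=H\nullsp{w_0}$ contains all $z_i'$ and lies in $H\rng{x_0}=\cF\oplus\spn(z_1',\ldots,z_\gamma')$. Its image modulo $\rng{x'}$ thus has dimension $\gamma$, and~(\ref{eq:b}) gives $b'=b+\gamma$.
\end{proof}

\section{Main Result}
\begin{theorem}\label{thm:main}
Let $W,X\in\bK^{n\times n}$. Then $\ell(W,X)<\infty$ if and only if either $W$ is invertible and $X=W^{-1}$, or
\[\nullsp X\not\subset\rng W\qquad\text{and}\qquad\nullsp W\not\subset\rng X.\]
In the second case $1\le a,b\le d$, and
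\[\Lambda-3<\ell(W,X)<\Lambda+10,\qquad\text{where}\quad\Lambda=\frac{\rho+y}d+\log_\varphi\frac da+\log_\varphi\frac db.\]
\end{theorem}
\begin{proof}
If $X=W^{-1}$, the length is $1$. If the length is finite and $a=0$ or $b=0$, then~(\ref{eq:fib}) gives $\rho=0$, that is, $WX=I$. It remains to prove the two estimates when $a,b\ge1$. Put $\alpha=\log_\varphi(d/a)$ and $\beta=\log_\varphi(d/b)$.

\emph{Upper bound.} By symmetry assume that $\rank X\ge\rank W$. One application of Lemma~\ref{lem:grow} replaces $(n-p,\,b)$ by $(b,\,\min(b+n-p,d))$. Starting from $p=n$, after $j\geq 1$ applications these two numbers are
\[\min(F_jb,\,d)\qquad\text{and}\qquad\min(F_{j+1}b,\,d).\]
Let $j_b$ be the least $j\ge1$ with $F_jb\ge d$. Since $F_i\ge\varphi^{i-2}$, we have $j_b<\beta+3$. After $j_b$ applications we reach a pair of size $n\times s$, where $s=n-d$, with the same $a$. Now do the same to its conjugate transpose, which takes $j_a<\alpha+3$ applications. We obtain
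\[(W,X)=(j_a\text{ links})\,(w,x)\,(j_b\text{ links}),\]
where $(w,x)$ has size $s\times s$ and the same ranks as $(W,X)$. So $x$ is invertible, and $(w,x)$ is equivalent to $(T,I_s)$ for $T=wx$. Here $\nul T=y$. As $\rho$ has not increased, $\res T\le\rho-d$. With $c$ from Lemma~\ref{lem:core}, Lemma~\ref{lem:links} for $U=V=I_n$ gives
\begin{equation}\label{eq:upper}
\ell(W,X)\le1+j_a+j_b+c<1+(\alpha+3)+(\beta+3)+\frac{\rho-d+y}d+4=\Lambda+10.
\end{equation}

\emph{Lower bound.} Let $k=\ell(W,X)$. Let $i_a\ge0$ be the integer for which $u=i_a-\alpha\in(-\frac12,\frac12]$, and put
\[c_a=\frac ad\,(F_1+\ldots+F_{i_a})=\frac ad\,(F_{i_a+2}-1).\]
As $F_i<\varphi^i/\sqrt5+\frac12$, we have $c_a<\kappa\varphi^u-\frac a{2d}$, where $\kappa=\varphi^2/\sqrt5$. The convex functions $\kappa\varphi^u$ and $\kappa\varphi^u-u$ are less than $1.49$ at $u=\pm\frac12$. Hence
\begin{equation}\label{eq:ca}
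c_a<\frac32-\frac a{2d}\qquad\text{and}\qquad i_a-c_a>\alpha-\frac32.
\end{equation}
Define $i_b$ and $c_b$ in the same way. In~(\ref{eq:fib}) bound the first $i_a$ terms using $a$, the last $i_b$ terms using $b$, and any remaining terms by $d$. This gives
\[\frac{\rho+y}d+1\le c_a+c_b+\max(0,\ k+1-i_a-i_b).\]
Now $\rho\ge n-\rank(WX)\ge2d-b$, and likewise $\rho\ge2d-a$. So the left side is at least $3-\frac{a+b}{2d}$, which exceeds $c_a+c_b$ by~(\ref{eq:ca}). The maximum is therefore equal to its second argument, and
\[k\ge\frac{\rho+y}d+(i_a-c_a)+(i_b-c_b)>\Lambda-3.\qedhere\]
\end{proof}

\section{The Riccati Equation}
Let $X$ be a solution of~(\ref{eq:riccati}), and let $q=\nul(I+WX)$. The equation gives $\rng{W^*}\subset\rng X$ and $\rng W\subset\rng{X^*}$, so
\[d=n-\rank X,\qquad y=\rank X-\rank W.\]
Let $s=\rank X$, and let the columns of $U$ and $V$ be orthonormal bases of $\rng{X^*}$ and $\rng X$. Then
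\begin{equation}\label{eq:corepair}
(W,X)=(UwV^*,VxU^*),\qquad WX=UTU^*,\qquad T=wx,
\end{equation}
with $w,x\in\bK^{s\times s}$ and $x$ invertible. We use one fact from~\cite[Corollary~5.3]{Riccati}: every solution of~(\ref{eq:riccati}) satisfies $(WX)^3=WX$. It shows that $T$ is similar to
\begin{equation}\label{eq:T}
\diag(I_{s-q-y},\ -I_q,\ 0_y).
\end{equation}
In particular $\rho=d+q+y$. Moreover, $X=W^+$ if and only if $T=I$, that is, $q=y=0$.

\begin{theorem}\label{thm:riccati}
Let $W\in\bK^{n\times n}$ and let $X\ne W^+$ be a solution of~(\ref{eq:riccati}). Let $k\ge2$, $h=\lfloor k/2\rfloor$ and $\tau=\max(y,1)$. Then $\ell(W,X)\le k$ if and only if
\begin{enumerate}[i)]
\item $y\le\lfloor(k-1)/2\rfloor\, d$,
\item $q+2y\le(k-1)d$,
\item $q+\tau-\lfloor\tau/h\rfloor\le(k-2)d$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(\Longrightarrow)$ Appending identity matrices, take a factorization with exactly $k$ factors. Conditions i) and ii) follow from Lemma~\ref{lem:linear}~i) and~iii), since $\mu_j\le d$. Put $\theta_j=d-\nu_j\ge0$ and $\theta=\theta_1+\ldots+\theta_k$. Lemma~\ref{lem:linear}~ii) gives $\theta\ge y$.

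We claim that $\theta\ge1$. Otherwise $y=0$ and all factors have rank $s$. Take reduced SVD decompositions $A_j=U_j\Sigma_jV_j^*$. The matrices $C_j=V_j^*U_{j+1}$ are square contractions, and $WX=U_1KU_1^*$ for
\[K=\Sigma_1C_1\cdots\Sigma_{k-1}C_{k-1}\,C_{k-1}^*\Sigma_{k-1}^{-1}\cdots C_1^*\Sigma_1^{-1}.\]
By~(\ref{eq:T}) all $s$ eigenvalues of $K$ are $\pm1$, while $\det K=\prod|\det C_j|^2$. So every $C_j$ is unitary. Then $K=I$ and $q=0$, contrary to $X\ne W^+$.

Thus $\theta\ge\tau$. One of the $h$ sums $\theta_1+\theta_2,\ \theta_3+\theta_4,\ldots$ is at most $\lfloor\theta/h\rfloor$. Lemma~\ref{lem:linear}~iv) gives
\[q\le(k-2)d-\theta+\lfloor\theta/h\rfloor.\]
Since $\theta-\lfloor\theta/h\rfloor$ is nondecreasing in $\theta$, condition iii) follows.

$(\Longleftarrow)$ As $q+y\ge1$, the conditions force $d\ge1$ and $k\ge3$. By~(\ref{eq:corepair}) and Lemma~\ref{lem:links}, it is enough to verify the assumptions of Lemma~\ref{lem:assemble} for the diagonal matrix $T$ in~(\ref{eq:T}).

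\emph{Step 1: the numbers $t_j$.} We choose them with sum $\tau$. Write
\[\Gamma=\sum_j\gamma_j=(k-1)d-2\tau,\qquad\gamma=\max_j\gamma_j=\gamma_{j_0},\qquad e=\max(0,\ q-\Gamma+\gamma).\]
We claim that the choice can be made so that all $\gamma_j\ge0$ and
\begin{equation}\label{eq:e}
e\le\tau,\qquad e+y\le\tau+\gamma.
\end{equation}
If $\tau\le d$, distribute $\tau$ among the $h$ indices $2,4,\ldots,2h-2$ and $k-1$, giving at least $\lfloor\tau/h\rfloor$ to each. Every set $\{j,j+1\}$ with $1\le j\le k-1$ contains one of these indices. Hence $0\le\gamma_j\le d-\lfloor\tau/h\rfloor$, and iii) gives $e\le\tau$.

If $\tau>d$, then $\tau=y$. By i) we can distribute $\tau$ among the even indices less than $k$, giving at most $d$ to each, so that $\gamma_j\ge0$. By ii) we have $q\le\Gamma$, so $e\le\gamma\le d<\tau$.

In both cases the second inequality in~(\ref{eq:e}) follows from the first if $y=0$. If $y\geq1$, it says that $e\le\gamma$, which follows from ii).

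\emph{Step 2: removing eigenvalues $-1$.} Write $S\xrightarrow{g}S'$ if $S=S''H$, where $S''$ is similar to $S'$ and $H$ is a damping with $\res H\le g$. This relation depends only on similarity classes. It passes to direct sums, with the numbers $g$ added. There are two basic moves:
\begin{enumerate}[(a)]
\item $[-1]\xrightarrow{1}[-\omega]$ for any odd integer $\omega\ge3$,
\item $\diag(-1,\xi)\xrightarrow{1}\diag(1,-2\xi)$ for real $\xi$ with $\xi=0$ or $|\xi|>1$.
\end{enumerate}
For (a) take $H=[1/\omega]$. For (b) let $S=\diag(-1,\xi)$, choose $z$ with $z,Sz$ independent, and take $H$ with $Hz=Sz$ from Lemma~\ref{lem:planes}. Then $SH^{-1}$ fixes $Sz$ and has determinant $-2\xi\ne1$, which proves (b).

Call a diagonal entry other than $\pm1$ a \emph{carry}. At the start there are $y$ carries, all zero. For each $j\ne j_0$ in turn, make one step $\xrightarrow{\gamma_j}$ which removes $\gamma_j$ entries $-1$, or all of them if fewer are left. In this step match the entries to be removed with different carries and apply (b). Only if the carries run out, apply (a) to the unmatched entries, with a new $\omega$ each time.

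The number of carries never exceeds $\max(y,\gamma)$. Exactly $y$ of them are zero. The others have the form $\pm2^i\omega$ with different $\omega$, so they are pairwise distinct. We end with a diagonal matrix $T'$ having $e$ entries $-1$. By~(\ref{eq:e}), $T'$ has $N\le\tau+\gamma$ diagonal entries different from $1$, and no value occurs among them more than $\tau$ times.

\emph{Step 3: the last damping.} We find a damping $H$ with $\res H\le\gamma$ and $\rank(T'-H)\le\tau$. If $N\le\tau$, take $H=I$. Otherwise list the $N$ entries with equal ones adjacent, and deal them cyclically into $\tau$ groups. A group of size $g\ge1$ is a diagonal block with distinct entries, so it is similar to a companion matrix. By changing the column of coefficients, which is a perturbation of rank at most one, we give it the eigenvalues $1,\frac12,\ldots,\frac1g$. Doing this in every group turns $T'$ into a damping $H$ with $\res H=N-\tau\le\gamma$.

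By Step 2, $T=T''M'$, where $T''$ is similar to $T'$ and $M'$ is a product of dampings $H_j$, $j\ne j_0$, with $\res H_j\le\gamma_j$. Let $H_{j_0}$ be the corresponding conjugate of $H$. Then $\rank(T-H_{j_0}M')\le\tau$, and Lemma~\ref{lem:assemble} applies.
\end{proof}

For the solutions of the lowest rank, considered in~\cite[Lemma~6.1]{Riccati}, the answer simplifies.

\begin{corollary}\label{cor:lowest}
Let $W\in\bK^{n\times n}$ be singular and let $X\ne W^+$ be a solution of~(\ref{eq:riccati}) with $\rank X=\rank W$. Then
\[\ell(W,X)=\begin{cases}3&\text{if }q\le d,\\3+\lfloor q/d\rfloor&\text{if }q>d.\end{cases}\]
In particular, $\ell(W,-W^+)=n+2$ if $\rank W=n-1\ge2$.
\end{corollary}
\begin{proof}
Here $y=0$ and $q\ge1$. Condition i) is void and ii) follows from iii). Condition iii) fails for $k=2$. It reads $q\le d$ for $k=3$, and $q<(k-2)d$ for $k\ge4$.
\end{proof}

\begin{remark}\label{rem:rect}
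Let $W\in\bK^{m\times p}$ be rectangular, let $X\ne W^+$ solve~(\ref{eq:riccati}), and let $k\ge2$. Then $W=A_1\cdots A_k$ and $X=A_k^+\cdots A_1^+$ with all inner dimensions equal to $n$ if and only if i)--iii) hold with $d=n-\rank X$. Sufficiency is proved as above, because the proof of Lemma~\ref{lem:links} does not use the number of rows of $U$ and $V$. For necessity take polar decompositions $A_1=QA_1'$ and $A_k=A_k'Q'^*$, with $A_1',A_k'\in\bK^{n\times n}$ positive semidefinite and $Q,Q'$ partial isometries with initial spaces $\rng{A_1'},\rng{A_k'}$. Replacing $A_1,A_k$ by $A_1',A_k'$ gives the square pair $(Q^*WQ',\,Q'^*XQ)$. It satisfies~(\ref{eq:riccati}) and has the same ranks and the same $q$.
\end{remark}

\section{The Maximal Length}
\begin{corollary}\label{cor:max}
For $n\ge11$ the largest finite length of a pair of $n\times n$ matrices is $2n$.
\end{corollary}
\begin{proof}
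Consider a pair with $a,b\ge1$ and, by symmetry, $\rank X\ge\rank W$. Let $d\ge2$. Since $\rho\le n$ and $y\le n-d$, Theorem~\ref{thm:main} gives
\[\ell(W,X)<\frac{2n}d+2\log_\varphi d+9.\]
The right side is convex in $\log d$. For $n\ge11$ it is at most $2n+1$ at $d=2$ and at $d=n$. Hence $\ell(W,X)\le2n$.

Let $d=1$. Then $j_a=j_b=1$ in~(\ref{eq:upper}), and Lemma~\ref{lem:core} gives $\ell(W,X)\le3+(n-1)+\max(y,3)$. If $W\ne0$, then $y\le n-2$ and this is at most $2n$. If $W=0$, then $X$ solves~(\ref{eq:riccati}) with $q=0$ and $y=n-1$, and Theorem~\ref{thm:riccati} gives $\ell(W,X)=2n-1$.

Finally, let $X=\diag(I_{n-1},0)$ and $W=2vv^*$, where $v=(1,0,\ldots,0,1)^*$. Then $a=b=d=1$, $y=n-2$ and $\rho=n$, so the length is finite. In any factorization~(\ref{eq:fact}) we have $\rng{A_1}\supset\rng W+\rng{X^*}=\bK^n$, so $A_1$ is invertible. By symmetry so is $A_k$. Thus $\mu_0=\mu_k=0$, and Lemma~\ref{lem:linear}~iii) gives $2n-1\le k-1$.
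\end{proof}

\section{Examples}
\begin{example}
The logarithmic terms of $\Lambda$ may dominate. Let $n=2m+1$ with $m\ge1$, and consider the orthogonal projections
\[W=\diag(I_m,0_m,0),\qquad X=\diag(0_m,I_m,0).\]
Here $a=b=1$, $d=m+1$, $y=0$ and $\rho=n$. By Theorem~\ref{thm:main},
\[2\log_\varphi(m+1)-2<\ell(W,X)<2\log_\varphi(m+1)+12.\]
If the last row and column are deleted, then $a=b=0$ and no number of factors suffices.
\end{example}

\begin{example}\label{ex:noexact}
Let $W=\diag(1,0)$. For both $X=\diag(\frac12,0)$ and $X=\diag(-1,0)$ we have $a=b=d=1$, $y=0$ and $\rho=2$. The first pair has length $2$ by Lemmas~\ref{lem:links} and~\ref{lem:basic}. The second has length $3$ by Corollary~\ref{cor:lowest}. So the five ranks do not determine the length.
\end{example}

\begin{example}\label{ex:large}
For any $W,X\in\bK^{n\times n}$ put
\[A=\begin{bmatrix}I&0\end{bmatrix},\qquad B=\begin{bmatrix}W&I-WX\\I&-X\end{bmatrix},\qquad\text{so that}\qquad B^{-1}=\begin{bmatrix}X&I-XW\\I&-W\end{bmatrix}.\]
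Then $ABA^*=W$ and $(A^*)^+B^+A^+=X$. With inner dimension $2n$ in place of $n$, every pair is therefore obtained from three factors.
\end{example}

\end{document}
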